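# Efficient estimation of large, sparse, well-conditioned Gaussian correlation matrices after multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiple testing estimator of an $N\times N$ correlation matrix keeps the significant sample correlations and discards the rest. With $T$ observations and a bounded number $m$ of sizeable correlations per row, its squared Frobenius risk is known to be $O(mN/T)$. We find the optimal constant in this bound, matrix by matrix, in the local minimax sense. We attain it without knowing the zeros, by using the discarded sample correlations to correct the retained ones. The observations are independent and Gaussian, and the eigenvalues are bounded away from zero and infinity. We require $m\ln N=o(T)$, $\ell=\ln(N/m)\to\infty$, and non-zero correlations of modulus at least $(\sqrt{2\ell}+\sqrt{2\ln\ell})/\sqrt T$. The optimal constant is below that of thresholding with perfect selection unless the matrix consists of full diagonal blocks. Their ratio can be arbitrarily small even for $m=2$. When $m\ln^2N=o(T)$, neither factor 2 in the signal condition can be lowered.

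**JEL Classifications:** C13, C58

**Keywords:** Sparse correlation matrices, Multiple testing, Asymptotic efficiency, Generalised least squares, Local minimax risk

## 1 Introduction

Large correlation matrices are needed in portfolio choice, in tests of asset pricing models and in the study of gene networks. In these applications the number of variables, $N$, often exceeds the number of observations, $T$, and the sample matrix has to be regularised. When the variables have no natural order and most pairs are uncorrelated, the usual remedy is thresholding (Bickel and Levina (2008); Cai and Liu (2011)). Worst-case rates for this problem are given by Cai and Zhou (2012) and Rigollet and Tsybakov (2012).

Bailey, Pesaran and Smith (2014, BPS) choose the threshold by multiple testing (MT). Their Theorem 1 bounds the squared Frobenius risk by $O(mN/T)$, where $m$ is the number of non-zero correlations per row. It treats the sample correlations as normally distributed, and assumes that $m$ is bounded, that the non-zero correlations are bounded away from zero, and that $N/T\to0$. The published version (Bailey, Pesaran and Smith (2019)) extends the analysis to non-Gaussian data and to the spectral norm. Wei and Zhao (2023) reach the known-support rate with a non-convex penalty. These results give orders of magnitude. The natural benchmark for such methods is the sample matrix with exactly the right entries set to zero.

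For fixed $N$ and known zeros, this benchmark is known to be inefficient. Efficient estimators follow from generalised least squares or maximum likelihood (Anderson (1973); Browne (1974); Wermuth, Cox and Marchetti (2006); Chaudhuri, Drton and Richardson (2007)). Extensions to growing dimension take $N$ smaller than $T$ (Lam and Fan (2009); Zwiernik, Uhler and Richards (2017)) or keep the number of parameters fixed (Zou, Lan, Wang and Tsai (2017)). We know of no earlier result that attains the information bound for the whole matrix when the zeros are unknown and the free parameters far outnumber the observations.

This paper gives such a result for independent Gaussian observations. Write $\ell=\ln(N/m)$. Suppose that $\ell\to\infty$ and that the non-zero correlations have modulus at least $(\sqrt{2\ell}+\sqrt{2\ln\ell})/\sqrt T$. The risks below are stated up to $o(mN/T)$.

1. If the eigenvalues of the correlation matrix $R$ are bounded away from zero and infinity and $m\ln N=o(T)$, an explicit estimator has risk at most $V_*(R)/T$. This is the Cramér–Rao bound of the model with known zeros (Theorem 1). No estimator does better uniformly over a shrinking neighbourhood (Theorem 3).
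2. Our testing step alone has risk $V_0(R)/T$, as does the BPS estimator for bounded $m$ and fixed signal strength (Theorem 2). We show when $V_*<V_0$, and that $V_*/V_0$ can be arbitrarily small (Proposition 1).
3. If $m\ln^2N=o(T)$ and either factor 2 in the signal condition is lowered, no estimator has worst-case risk $O(mN/T)$ (Theorem 4).

Several ingredients come from earlier work. The testing step is a step-up procedure (Benjamini and Hochberg (1995)) with a shape function in the sense of Blanchard and Roquain (2008). Abramovich, Benjamini, Donoho and Johnstone (2006) showed that such procedures adapt to sparsity in estimation, and Cai and Liu (2016) studied false discovery control for correlations. Our signal condition is the counterpart of the boundary found by Ndaoud (2019) for independent normal means; see also Abraham, Castillo and Roquain (2024). The least squares step is Anderson's, and the use of a separate subsample for the weights follows Altonji and Segal (1996).

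The main new argument concerns how these ingredients interact. The weights need only be consistent on average over rows, and the selected support may contain many errors and depend on the whole sample. This permits both $N\gg T$ and $m\gg\sqrt T$.

Section 2 defines the two constants. Section 3 presents the estimator and its properties. Section 4 deals with positive definiteness and Section 5 concludes. Proofs are in Appendix A.

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $\langle A,B\rangle=\operatorname{tr}(A'B)$, and $\operatorname{Dg}(A)$ for the diagonal part of $A$. Also, $x_+=\max(x,0)$ and $\bar\Phi$ is the standard normal upper tail.

## 2 Sparse correlation matrices: Preliminaries and two benchmarks

Let $x_1,\dots,x_T$ have positive definite covariance matrix $\Sigma$, correlation matrix $R=(\rho_{ij})$ and sample correlations $\hat\rho_{ij}$. There are $M=N(N-1)/2$ pairs $e=\{i,j\}$ with $i\ne j$. The support of $R$ is $S=\{e:\rho_e\neq0\}$.

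**Definition 1** *Let $z\sim N(0,R)$. For $\{i,j\}\in S$ put*
$$g_{ij}=z_iz_j-\tfrac12\rho_{ij}(z_i^2+z_j^2).$$
*Let $v_{ij}$ be the residual variance in the population linear regression of $g_{ij}$ on all products $z_kz_l$ with $k\neq l$ and $\rho_{kl}=0$. Define*
$$V_0(R)=2\sum_{\{i,j\}\in S}(1-\rho_{ij}^2)^2,\qquad V_*(R)=2\sum_{\{i,j\}\in S}v_{ij}.$$

The variable $g_{ij}$ is the influence function of $\hat\rho_{ij}$, and its variance is $(1-\rho_{ij}^2)^2$. Hence $V_*\le V_0$. The sample correlations of uncorrelated pairs are pure noise, but that noise helps to predict the errors in the other entries. The constant $V_*$ measures what remains after this prediction is removed.

**Proposition 1** *Let $r_{i|j}^2$ be the squared multiple correlation of $z_i$ with the variables that are uncorrelated with $z_j$.*

*(i) $v_{ij}\le(1-\rho_{ij}^2)^2(1-r_{i|j}^2)$.*

*(ii) $V_*(R)=V_0(R)$ if and only if the graph with edge set $S$ is a disjoint union of complete graphs.*

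*(iii) Let $H$ be a Hadamard matrix of order $m$, let $0<m\rho^2<1$, and let $R$ be block diagonal with blocks*
$$\begin{pmatrix}I_m&\rho H\\ \rho H'&I_m\end{pmatrix}.$$
*Then $R$ has eigenvalues $1\pm\rho\sqrt m$ and $V_*/V_0\le1-(m-1)\rho^2$. For $m=2$, $V_*/V_0=1-2\rho^2$.*

**Proof.** See Appendix A. ■

For example, $m=2$ and $\rho=0.7$ give $V_*=V_0/50$. Taking $m\to\infty$ with $m\rho^2$ fixed shows that the gain can persist when every correlation tends to zero.

## 3 An efficient multiple testing estimator

**Testing.** Let $p_e$ be the exact two-sided $p$-value of the usual $t$-test of $\rho_e=0$, computed from the full sample. Fix $p\in(0,0.2]$. For real $k\in[1,M]$ define the increasing levels
$$\alpha_k=\frac{pk}{2ML_k^2},\qquad L_k=1+\ln(M/k).\tag{1}$$
Let $\hat k$ be the largest integer $k$ for which the $k$th smallest $p$-value is at most $\alpha_k$, with $\hat k=0$ if there is none. Let $\hat S$ contain the $\hat k$ pairs with the smallest $p$-values. The step-up estimator $\tilde R$ has unit diagonal and off-diagonal entries $\hat\rho_eI(e\in\hat S)$.

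**Weights.** Split the sample into halves of sizes $T_1$ and $T_2$, differing by at most one. For $h=1,2$, let $\hat\Sigma_h$ be the unbiased sample covariance matrix of half $h$, and let $\hat D_h=\operatorname{Dg}(\hat\Sigma_h)$. Obtain $R_h^\circ$ from the sample correlation matrix of that half by setting to zero the off-diagonal entries of modulus at most
$$\tau_h=4\sqrt{\ln(NT)/T_h}.$$

For symmetric $A$ and $\kappa\ge1$, form $[A]_\kappa$ by moving each eigenvalue to the nearest point of $[1/\kappa,\kappa]$. Given a tolerance $\epsilon>0$, let $\kappa_h$ be the smallest $\kappa\ge1$ with $\|R_h^\circ-[R_h^\circ]_\kappa\|_F^2\le\epsilon N$. If there is none, take $\kappa_h=1$. Set
$$W_h=\hat D_h^{-1/2}\,[R_h^\circ]_{\kappa_h}^{-1}\,\hat D_h^{-1/2}.$$

**Least squares.** For a set $J$ of pairs, let $\mathbb S_J$ be the space of symmetric matrices whose off-diagonal entries vanish outside $J$. For positive definite $W$ define the linear map
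$$\Pi_{J,W}X=\arg\min_{A\in\mathbb S_J}\|W^{1/2}(X-A)W^{1/2}\|_F^2 .$$
Each half is fitted with the weights from the other:
$$\check\Sigma=(\check\sigma_{ij})=\tfrac12\Pi_{\hat S,W_2}\hat\Sigma_1+\tfrac12\Pi_{\hat S,W_1}\hat\Sigma_2.\tag{2}$$

**Rescaling.** Put $\check d_i=\max\{\check\sigma_{ii},(\hat\Sigma_1)_{ii}/4\}$. The efficient estimator $\check R$ has unit diagonal and off-diagonal entries $\check\sigma_{ij}/(\check d_i\check d_j)^{1/2}$, truncated to $[-1,1]$.

The computation uses sorting, two eigendecompositions and two linear systems. The off-diagonal entries of $\check R$ vanish outside $\hat S$.

### 3.1 Theoretical properties

Limits are taken as $T\to\infty$, with $N$, $m$ and $\Sigma$ depending on $T$. Remainders are uniform over the parameters that satisfy the stated assumptions.

**Assumption 1** *The $x_t$ are independent $N(\mu,\Sigma)$ vectors, with $\mu$ and $\Sigma$ unknown.*

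**Assumption 2** *Each row of $R$ has at most $m\ge1$ non-zero off-diagonal entries, $\ell=\ln(N/m)\to\infty$, and*
$$\sqrt T\,|\rho_e|\ge\sqrt{2\ell}+\sqrt{2\ln\ell}\qquad\text{for all }e\in S.\tag{3}$$

**Assumption 3** *The eigenvalues of $R$ lie in $[1/K,K]$ for a fixed, unknown $K$, and $m\ln N=o(T)$.*

The tolerance must satisfy
$$\epsilon\to0,\qquad m\ln(NT)/T=o(\epsilon).\tag{4}$$
Such a sequence exists under Assumption 3, because either $m\le\sqrt T$ or $\ln T\le2\ln N$. The choice $\epsilon=1/\ln T+\sqrt{\ln(NT)/T}$ involves no unknown quantity. Under Assumption 3 it satisfies (4) if $m$ is bounded or if $m\ln N=o(T/\ln T)$.

**Theorem 1 (Efficiency)** *Under Assumptions 1–3 and (4),*
$$E\|\check R-R\|_F^2\le\frac{V_*(R)}{T}+o\Big(\frac{mN}{T}\Big).$$

**Proof.** See Appendix A. ■

By Lemma 3 below, $V_*(R)\ge2|S|/K^2$. The remainder is therefore of smaller order than the leading term whenever $|S|$ is of order $mN$.

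**Theorem 2 (Support recovery and the risk of thresholding)** *Let Assumption 1 hold.*

*(i) The false discovery rate of $\hat S$ is at most $p$, for every $R$.*

*(ii) Under Assumption 2, $E|\hat S\setminus S|+E|S\setminus\hat S|=o(mN/\ell)$ and*
$$E\|\tilde R-R\|_F^2=\frac{V_0(R)}{T}+o\Big(\frac{mN}{T}\Big).\tag{5}$$

*(iii) Suppose that $m$ is bounded, the non-zero correlations are bounded away from zero, $N\to\infty$ and $\ln N=o(T)$. Then (5) also holds for the BPS estimator, which keeps $\hat\rho_e$ when $\sqrt T|\hat\rho_e|>b_N=\bar\Phi^{-1}(p/(2M))$.*

**Proof.** See Appendix A. ■

Since $V_0\le mN$, part (ii) gives the BPS rate for Gaussian data with growing $m$, vanishing correlations and no eigenvalue condition.

Theorem 1 improves on (5) itself. Consider Proposition 1(iii) with $m=2$, $N\to\infty$ and $\ln N=o(T)$. The risk of $\check R$ is asymptotically at most $1-2\rho^2$ times that of the BPS estimator. This holds for every fixed $\rho\in(0,1/\sqrt2)$, and the estimator does not use $K$. A diagonal argument therefore gives a sequence $\rho\uparrow1/\sqrt2$ along which $\check R$ has risk $o(N/T)$, while the BPS risk is asymptotic to $N/(2T)$.

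The next result shows that $V_*$ cannot be improved, even with knowledge of the zeros. Write $\psi(\Sigma)$ for the correlation matrix of $\Sigma$.

**Theorem 3 (Local minimax bound)** *Let Assumption 1 hold. Let $R_0$ have support $S$ and at most $m\ge1$ non-zero off-diagonal entries per row, and let it satisfy Assumption 3. Take $a\to\infty$ so slowly that $\eta=4a\sqrt{2(m+1)\ln(2N)/T}\to0$. Define*
$$\mathcal N=\Big\{\Sigma\in\mathbb S_S:\ \max_{i,j}|(\Sigma-R_0)_{ij}|\le a/\sqrt T,\ \ \|\Sigma-R_0\|\le\eta\Big\}.$$
*Every estimator $\bar R$, even one that depends on $R_0$, satisfies*
$$\sup_{\Sigma\in\mathcal N}E_\Sigma\|\bar R-\psi(\Sigma)\|_F^2\ge\frac{V_*(R_0)}{T}-o\Big(\frac{mN}{T}\Big).$$
*If (4) holds and $R_0$ satisfies Assumption 2 with $3a$ added to the right side of (3), then $\check R$ attains this bound.*

**Proof.** See Appendix A. ■

**Theorem 4 (Sharpness of the signal condition)** *Let Assumption 1 hold, with $\ell\to\infty$ and $m\ln^2N=o(T)$. Fix $\beta\in(0,2)$ and put $\theta=(\sqrt{2\ell}+\sqrt{\beta\ln\ell})/\sqrt T$. Consider the correlation matrices with eigenvalues in $[1/2,3/2]$ and at most $m$ non-zero off-diagonal entries per row, each equal to $\pm\theta$. Over this class every estimator satisfies*
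$$\sup_RE\|\bar R-R\|_F^2\ge\frac{mN}{T}\,\ell^{\,1-\beta/2-o(1)}.$$

**Proof.** See Appendix A. ■

## 4 Positive definiteness

The matrix $\check R$ need not be positive definite. Let $\check R_+$ be the nearest positive semi-definite matrix with unit diagonal in Frobenius norm (Higham (2002)). Shrinking towards the identity, as BPS do, gives the positive definite correlation matrix
$$\check R_{PD}=(1-T^{-1})\check R_++T^{-1}I_N.$$
Projection onto a closed convex set containing $R$ cannot increase the distance to $R$. Also $\|I_N-R\|_F\le\sqrt{mN}$. Hence
$$\|\check R_{PD}-R\|_F\le\|\check R-R\|_F+\sqrt{mN}/T,$$
and Theorem 1 holds for $\check R_{PD}$. The projection need not preserve the estimated zeros.

## 5 Concluding Remarks

Multiple testing identifies entries that can be set to zero. The sample values of those entries also carry information about the errors in the remaining ones. Under Assumptions 1–3, using this information attains the known-support information bound, with $N$ as large as $\exp\{o(T)\}$ when $m$ is bounded.

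The results are asymptotic, and we make no claim about small samples. They require exact sparsity and independent Gaussian observations, so they do not subsume the non-Gaussian theory of Bailey, Pesaran and Smith (2019). Outside the Gaussian model the optimal weights depend on fourth moments, and we leave that case open.

## Appendix A Mathematical Proofs

Positive constants $C$ and $c$ depend only on $p$ and, where Assumption 3 is used, on $K$. Asymptotic inequalities are asserted for sufficiently large $T$.

### A.1 Lemmas

Two elementary inequalities are used repeatedly. Let $J$ be a random set of pairs, which may depend on the random variables $\xi_e$. If $J\subseteq S$ and $E\xi_e^4\le C/T^2$, the Cauchy–Schwarz inequality gives
$$E\sum_{e\in J}\xi_e^2\le C\,(mN\,E|J|)^{1/2}/T.\tag{A.1}$$
If $J\cap S=\emptyset$, then for every $y>0$,
$$\sum_{e\in J}\xi_e^2\le y|J|+\sum_{e\notin S}(\xi_e^2-y)_+.\tag{A.2}$$

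**Lemma 1** *Let $r$ be the sample correlation of $T$ independent observations from a bivariate normal distribution with correlation $\rho$. Put $w=\sqrt T(\operatorname{artanh}r-\operatorname{artanh}\rho)$, so that $\sqrt T|r-\rho|\le|w|$. Uniformly in $|\rho|<1$ and $x\ge0$:*

*(i) $P(|w|>x)\le C\exp\{-\min(x^2,\sqrt Tx)/5\}$.*

*(ii) $P(w<-x)\le2\bar\Phi(x)+C\exp(-T^{2/5}/5)$.*

*(iii) $TE(r-\rho)^2=(1-\rho^2)^2+o(1)$ and $E(r-\rho)^4\le C/T^2$.*

*(iv) If $\rho=0$, then $P(|r|>x)\le\exp\{-(T-2)x^2/2\}$.*

**Proof.** The density of $r$ is (Hotelling (1953))
$$\frac{(T-2)\Gamma(T-1)(1-\rho^2)^{(T-1)/2}(1-r^2)^{(T-4)/2}}{\sqrt{2\pi}\,\Gamma(T-\frac12)(1-\rho r)^{T-3/2}}\;{}_2F_1\Big(\tfrac12,\tfrac12;T-\tfrac12;\tfrac{1+\rho r}2\Big).$$
The last factor lies between 1 and $\Gamma(T-\frac12)\Gamma(T-\frac32)/\Gamma(T-1)^2$, which tends to 1. Put $\zeta=\operatorname{artanh}\rho$ and $u=w/\sqrt T$. Changing variables, the density of $w$ is, uniformly,
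$$\frac{1+o(1)}{\sqrt{2\pi}}\,(\cosh u)^{-(T-3/2)}\Big\{\frac{\cosh(\zeta+u)}{\cosh\zeta}\Big\}^{1/2}.$$
The ratio in braces lies between $\exp(-|u|)$ and $\exp(|u|)$, and $\ln\cosh u\ge\frac25\min(u^2,|u|)$. The density is therefore at most $C\exp\{-\min(w^2,\sqrt T|w|)/4\}$, which gives (i).

Since $\ln\cosh u=u^2/2+O(u^4)$, the density is $1+o(1)$ times the standard normal density on $|w|\le T^{1/5}$. Together with (i), this gives (ii).

Part (iii) follows by dominated convergence from
$$r-\rho=(1-\rho^2)\sinh(u)\cosh(\zeta)/\cosh(\zeta+u).$$

If $\rho=0$, then $r^2$ has the Beta$(\frac12,\frac{T-2}2)$ distribution, which is stochastically smaller than Beta$(1,\frac{T-2}2)$. Hence $P(|r|>x)\le(1-x^2)^{(T-2)/2}$ for $x\le1$, proving (iv). ■

**Lemma 2** *Under Assumptions 1 and 2:*

*(i) $E|\hat S\setminus S|\le CmN\ell^{-3/2}$.*

*(ii) $E\sum_{e\in S\setminus\hat S}\rho_e^2=o(mN/T)$ and $E|S\setminus\hat S|=o(mN/\ell)$.*

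**Proof.** (i) Call two pairs linked if a variable in one equals, or is correlated with, a variable in the other. Each pair is linked to fewer than $d=2N(m+1)$ others. Greedy colouring divides the pairs outside $S$ into $d$ classes with no links inside a class. By joint normality, the $p$-values within a class are independent and uniform.

Let $Q_k=\#\{e\notin S:p_e\le\alpha_k\}$. Hölder's inequality across the classes, as in Janson (2004), gives
$$E\exp(Q_k/d)\le\exp(1.72\,M\alpha_k/d).$$
Since $M\alpha_k\le k/10$, it follows that $P(Q_k\ge k/4)\le\exp\{-k/(13d)\}$.

Put $k_1=d\sqrt\ell$. Then $k_1\le M$ and $L_{k_1}\ge\ell/2$. If $\hat k\le k_1$, then $|\hat S\setminus S|\le Q_{k_1}$, and $EQ_{k_1}\le Cd\ell^{-3/2}$.

If $\hat k>k_1$, there is a number $k=2^{-j}M>k_1$, with $j\ge0$ an integer, such that $k/2<\hat k\le k$. As $|S|\le d/4$, we then have $Q_k\ge\hat k-|S|\ge k/4$ and $|\hat S\setminus S|\le k$. This case contributes at most
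$$\sum_{k=2^{-j}M>k_1}k\exp\{-k/(13d)\}\le Cd\exp(-\sqrt\ell/26),$$
which proves (i).

(ii) We may assume that $S$ is non-empty, so that $\ell\le T/2$ by (3). Put $t_k^2=2\ln(1/\alpha_k)/(T-2)$. By Lemma 1(iv), $p_e>\alpha_k$ implies $|\hat\rho_e|<t_k$.

Take $k_0=\lceil mN/\ell^2\rceil$. Then $\ln(1/\alpha_{k_0})\le\ell+4\ln\ell+C$, so
$$\sqrt T\,t_{k_0}\le\sqrt{2\ell}+\gamma,\qquad\gamma=C\ln\ell/\sqrt\ell.$$

First consider the pairs in $S$ with $p_e>\alpha_{k_0}$. Write $x_e=\sqrt T|\rho_e|-\sqrt{2\ell}$, so that $x_e\ge x_0=\sqrt{2\ln\ell}$. Since artanh has slope at least one, Lemma 1(ii) and symmetry give
$$T\rho_e^2\,P(p_e>\alpha_{k_0})\le2(\sqrt{2\ell}+x_e)^2\bar\Phi(x_e-\gamma)+o(1)\le8\ell\,\bar\Phi(x_0-\gamma)+o(1).$$
Moreover $\ell\,\bar\Phi(x_0-\gamma)\le\exp(\gamma x_0)/(x_0-\gamma)\to0$. These pairs contribute $o(mN/T)$.

Let $J$ be the set of pairs in $S\setminus\hat S$ with $p_e\le\alpha_{k_0}$. If such a pair has rank $k$ among all the $p$-values, then $p_e>\alpha_k$, since it was not selected. Hence $k<k_0$ and $|\hat\rho_e|<t_k$. It follows that $|J|<k_0$ and
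$$\sum_{e\in J}\hat\rho_e^2\le\frac CT\sum_{k\le k_0}L_k\le\frac CTk_0(L_{k_0}+1)\le\frac{CmN}{\ell T}.$$
By (A.1) and Lemma 1(iii), $E\sum_{e\in J}(\hat\rho_e-\rho_e)^2$ obeys the same bound. This proves the first assertion. The second follows because $\rho_e^2\ge2\ell/T$ on $S$. ■

Let $P_J$ be the orthogonal projection onto $\mathbb S_J$. For positive definite $\Sigma\in\mathbb S_S$ with $D=\operatorname{Dg}(\Sigma)$, define two operators on $\mathbb S_S$:
$$\mathcal F_\Sigma X=P_S(\Sigma^{-1}X\Sigma^{-1}),$$
$$\mathcal G_\Sigma X=D^{-1/2}XD^{-1/2}-\tfrac12\big\{D^{-1}\operatorname{Dg}(X)\psi(\Sigma)+\psi(\Sigma)D^{-1}\operatorname{Dg}(X)\big\}.$$
The Fisher information for $\Sigma\in\mathbb S_S$ in one observation is $\mathcal F_\Sigma/2$, and $\mathcal G_\Sigma$ is the derivative of $\psi$. Operator norms, traces and adjoints refer to the Frobenius inner product.

**Lemma 3** *(i) $V_*(R)=2\operatorname{tr}(\mathcal G_R\mathcal F_R^{-1}\mathcal G_R^*)$. If $R$ has eigenvalues in $[1/K,K]$, then $\mathcal F_R$ has eigenvalues in $[K^{-2},K^2]$, $\|\mathcal G_R\|\le1+K$ and $v_{ij}\ge K^{-2}$.*

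*(ii) If $W$ has eigenvalues in $[1/\kappa,\kappa]$, then for every $J$ and every symmetric $X$,*
$$\|\Pi_{J,W}X\|_F\le\kappa^2\|X\|_F,\qquad\|\Pi_{J,W}X\|_F\le\kappa^2\|P_J(WXW)\|_F.$$

**Proof.** (i) The covariance operator of $zz'$ is $X\mapsto2RXR$. By the formula for a partitioned inverse, the residual from regressing $P_S(zz')$ on $zz'-P_S(zz')$ has covariance operator $2\mathcal F_R^{-1}$. The matrix $\mathcal G_RP_S(zz')$ has entries $g_{ij}$ on $S$ and zeros elsewhere. This proves the formula.

The bounds on $\mathcal F_R$ and $\mathcal G_R$ follow from their definitions. Finally, $g_{ij}=\langle B,zz'\rangle$ for some $B\in\mathbb S_S$ with $\|B\|_F^2\ge1/2$. Thus $v_{ij}=2\langle B,\mathcal F_R^{-1}B\rangle\ge K^{-2}$.

(ii) The map $\Pi_{J,W}$ is an orthogonal projection for the norm $\|W^{1/2}XW^{1/2}\|_F$. This norm lies between $\kappa^{-1}\|X\|_F$ and $\kappa\|X\|_F$, which gives the first bound. For $A=\Pi_{J,W}X$ the normal equations are $P_J(WAW)=P_J(WXW)$. Taking the inner product with $A$ gives the second bound. ■

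**Lemma 4** *Let $\Delta$ be a symmetric random matrix supported on a fixed pattern with at most $m+1$ positions per row. Suppose that its entries on and above the diagonal are independent, symmetrically distributed and bounded by $b$. Then $E\|\Delta\|\le b\sqrt{2(m+1)\ln(2N)}$.*

**Proof.** For fixed symmetric $N\times N$ matrices $A_k$ and independent fair signs $s_k$, Theorem 4.1.1 of Tropp (2015) gives
$$E\Big\|\sum_k s_kA_k\Big\|\le\Big\{2\Big\|\sum_k A_k^2\Big\|\ln(2N)\Big\}^{1/2}.$$
Apply this conditionally on the moduli of the entries. The matrix $\sum A_k^2$ is then diagonal, with entries at most $(m+1)b^2$. ■

### A.2 Proofs of the proposition and theorems

**Proof of Proposition 1.** We use $\operatorname{Cov}(z_iz_j,z_kz_l)=\rho_{ik}\rho_{jl}+\rho_{il}\rho_{jk}$.

(i) If $\rho_{jk}=\rho_{jl}=0$, then
$$\operatorname{Cov}(g_{ij},z_jz_l)=(1-\rho_{ij}^2)\rho_{il},\qquad\operatorname{Cov}(z_jz_k,z_jz_l)=\rho_{kl}.$$
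These regressors alone therefore explain variance $(1-\rho_{ij}^2)^2r_{i|j}^2$.

(ii) If some connected component is not complete, there are distinct $i,j,l$ with $\rho_{ij}\rho_{il}\ne0$ and $\rho_{jl}=0$. Then $r_{i|j}^2\ge\rho_{il}^2>0$, so $V_*<V_0$. If all components are complete, every regressor is a product of variables from two different independent blocks. It is then uncorrelated with every $g_{ij}$.

(iii) The eigenvalues follow from $HH'=mI_m$, and the inequality from $r_{i|j}^2=(m-1)\rho^2$.

For $m=2$, the regressors within the first block are $z_1z_2$ and $z_3z_4$. They have unit variance and covariance $\rho^2(H_{11}H_{22}+H_{12}H_{21})=0$. Each has covariance $\pm\rho(1-\rho^2)$ with every $g_{ij}$ of that block. All other regressors are uncorrelated with quadratic forms in the block. Hence $v_{ij}=(1-\rho^2)^2(1-2\rho^2)$. ■

**Proof of Theorem 1.** The estimator is unchanged by shifts and positive rescalings of the variables. We therefore take $\Sigma=R$, and write $\Omega=R^{-1}$.

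*Step 1: the weights.* Let $\mathcal E_h$ be the event that, in half $h$, every sample correlation is within $\tau_h$ of its population value and every sample variance is within $2\tau_h$ of one. Put $\mathcal E=\mathcal E_1\cap\mathcal E_2$.

We have $\tau_h\to0$. Lemma 1(i) and the bound $P(|\chi_n^2/n-1|>x)\le2\exp(-nx^2/8)$ for $0<x<1$ give $P(\mathcal E^c)\le CN^2(NT)^{-16/5}$. The loss is at most $4N^2$, so $\mathcal E^c$ contributes $o(N/T)$ to the risk.

On $\mathcal E_h$ we have $R_h^\circ\in\mathbb S_S$, and by (4),
$$\|R_h^\circ-R\|_F^2\le4mN\tau_h^2\le\epsilon N.$$
The map $[\cdot]_K$ is the Frobenius projection onto the symmetric matrices with eigenvalues in $[1/K,K]$, and this set contains $R$. Thus $\kappa_h\le K$ and $\|[R_h^\circ]_{\kappa_h}-R\|_F\le2\sqrt{\epsilon N}$.

Using $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$, we conclude that on $\mathcal E_h$
$$(2K)^{-1}I_N\preceq W_h\preceq2KI_N,\qquad\|W_h-\Omega\|_F^2\le C\epsilon N.\tag{A.3}$$

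*Step 2: the infeasible estimator.* Put $\Xi_h=\hat\Sigma_h-R$ and $n_h=T_h-1$. For a fixed symmetric $B$, let $\lambda_k$ be the eigenvalues of $R^{1/2}BR^{1/2}$. Then $\langle B,\Xi_h\rangle$ is distributed as $\sum_k\lambda_k(\chi^2_{n_h,k}/n_h-1)$, with independent chi-squared variables, and $\sum\lambda_k^2\le K^2\|B\|_F^2$. For $\|B\|_F\le1$, Bernstein's inequality gives
$$P(|\langle B,\Xi_h\rangle|>x)\le2\exp\{-cT\min(x^2,x)\}.\tag{A.4}$$

Define
$$Y_h=\Pi_{S,\Omega}\Xi_h=\mathcal F_R^{-1}P_S(\Omega\Xi_h\Omega),\qquad Z_h=\Xi_h-Y_h,\qquad Y=\tfrac12(Y_1+Y_2).$$
By Lemma 3(ii), $Y_h$ and $Z_h$ are images of $\Xi_h$ under fixed linear maps of bounded norm. They therefore satisfy (A.4) with another constant $c$. In particular, the entries of $Y_h$ have fourth moments at most $C/T^2$.

The $Y_h$ are independent and centred, with covariance operators $2\mathcal F_R^{-1}/n_h$. Lemma 3(i) and $V_*\le mN$ yield
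$$E\|\mathcal G_RY\|_F^2=\frac14\Big(\frac1{n_1}+\frac1{n_2}\Big)V_*(R)=\frac{V_*(R)}T+o\Big(\frac{mN}T\Big).\tag{A.5}$$
Also $E\|Y\|_F^2\le CmN/T$.

*Step 3: estimated support and weights.* Fix $h$, and write $W=W_{3-h}$, $Z=Z_h$ and $A=R+Y_h\in\mathbb S_S$. Then $\hat\Sigma_h=A+Z$. Since $\Pi_{\hat S,W}$ fixes $P_{\hat S}A$,
$$\Pi_{\hat S,W}\hat\Sigma_h-A=\Pi_{\hat S,W}(A-P_{\hat S}A)-(A-P_{\hat S}A)+\Pi_{\hat S,W}Z.$$
On $\mathcal E_{3-h}$, Lemma 3(ii) bounds the squared norm of this matrix by $C(I_1+I_2+I_3)$, where
$$I_1=\sum_{e\in S\setminus\hat S}\{\rho_e^2+(Y_h)_e^2\},\qquad I_2=\|P_S(WZW)\|_F^2,\qquad I_3=\sum_{e\in\hat S\setminus S}(WZW)_e^2.$$

Lemma 2(ii) and (A.1) give $EI_1=o(mN/T)$.

For $I_2$, the normal equations give $P_S(\Omega Z\Omega)=0$. Let $w_i$ and $\omega_i$ be the columns of $W$ and $\Omega$. If $i=j$ or $\{i,j\}\in S$, then
$$(WZW)_{ij}=\langle w_iw_j'-\omega_i\omega_j',Z\rangle .$$
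The matrix $Z$ is independent of half $3-h$. Condition on that half, on the event $\mathcal E_{3-h}$. By (A.4) for $Z$, the displayed entry has second moment at most $C(\|w_i-\omega_i\|^2+\|w_j-\omega_j\|^2)/T$. Each row has at most $m+1$ such entries, so (A.3) gives
$$E[I_2;\mathcal E_{3-h}]\le C\epsilon mN/T=o(mN/T).$$

For $I_3$, put $\xi_e=(WZW)_e$. Under the same conditioning, each $\xi_e$ satisfies the tail bound in (A.4). Integrating that bound gives
$$E[(\xi_e^2-y)_+;\mathcal E_{3-h}]\le CT^{-1}\{\exp(-cTy)+\exp(-cT)\}.$$
Now use (A.2), which holds for every realisation of $\hat S$, with $y=2\ell/(cT)$. Since $M\exp(-2\ell)\le m^2$, Lemma 2(i) gives
$$E[I_3;\mathcal E_{3-h}]\le\frac CT\big\{mN\ell^{-1/2}+m^2+N^2\exp(-cT)\big\}=o(mN/T).$$

Averaging over $h$, we obtain
$$\Delta:=\check\Sigma-R=Y+U,\qquad E[\|U\|_F^2;\mathcal E]=o(mN/T).\tag{A.6}$$

*Step 4: rescaling.* On $\mathcal E$ we have $\check d_i\ge1/8$, and $\check d_i=1+\Delta_{ii}$ whenever $|\Delta_{ii}|\le1/2$. Put $\delta_{ij}=|\Delta_{ii}|+|\Delta_{jj}|$. Use Taylor's theorem when $\delta_{ij}\le1/2$, and the lower bound on $\check d_i$ otherwise. For $i\ne j$ this gives
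$$\frac{\check\sigma_{ij}}{(\check d_i\check d_j)^{1/2}}-\rho_{ij}=(\mathcal G_R\Delta)_{ij}+\varrho_{ij},\qquad|\varrho_{ij}|\le C(|\Delta_{ij}|+|\rho_{ij}|\delta_{ij})\min(1,\delta_{ij}).$$
Substitute $\Delta=Y+U$ in the first factor. Since $\sum_j\rho_{ij}^2\le K^2$ and $Y\in\mathbb S_S$,
$$\sum_{i\ne j}\varrho_{ij}^2\le C\|U\|_F^2+C\sum_{\{i,j\}\in S}(Y_{ij}^2+Y_{ii}^2+Y_{jj}^2)\min(1,\delta_{ij})^2 .$$
We have $\sum_S\min(1,\delta_{ij})^4\le2m\|\Delta\|_F^2$. By the Cauchy–Schwarz inequality, the expectation of the last sum on $\mathcal E$ is at most
$$C\Big(\frac{mN}{T^2}\Big)^{1/2}\big(m\,E[\|\Delta\|_F^2;\mathcal E]\big)^{1/2}\le C\,\frac{mN}T\sqrt{\frac mT}=o\Big(\frac{mN}T\Big).$$
Truncation to $[-1,1]$ cannot increase the error. The theorem follows from (A.5), (A.6) and Minkowski's inequality. ■

**Proof of Theorem 2.** (i) Put $\alpha_0=0$. If $e\in\hat S$ and $\alpha_{k-1}<p_e\le\alpha_k$, then $\hat k\ge k$. The null $p$-values are uniform, so the false discovery rate is at most
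$$M\sum_{k=1}^M\frac{\alpha_k-\alpha_{k-1}}k\le M\alpha_1+M\int_1^M\frac{d\alpha_k}{k}=\frac p2\Big\{L_1^{-2}+\int_1^{L_1}(L^{-2}+2L^{-3})\,dL\Big\}\le p.$$

(ii) The first claim is contained in Lemma 2. For the second, write
$$\tfrac12\|\tilde R-R\|_F^2=\sum_{e\in S}(\hat\rho_e-\rho_e)^2+\sum_{e\in S\setminus\hat S}\{\rho_e^2-(\hat\rho_e-\rho_e)^2\}+\sum_{e\in\hat S\setminus S}\hat\rho_e^2.$$
The first sum has mean $V_0/(2T)+o(mN/T)$ by Lemma 1(iii). The second has mean $o(mN/T)$ by Lemma 2(ii) and (A.1). For the third, apply (A.2) with $y=4\ell/(T-2)$. Lemmas 1(iv) and 2(i) bound its mean by $C(mN\ell^{-1/2}+m^2)/T$.

(iii) Use the same decomposition with the BPS selection. Since $b_N^2\sim4\ln N=o(T)$, Lemma 1(i) shows that each pair in $S$ is missed with probability exponentially small in $T$. With $y=b_N^2/T$, Lemma 1(iv) bounds the mean of the third sum by
$$M\Big(y+\frac2{T-2}\Big)\exp\{-(T-2)y/2\}=\frac{N^{o(1)}}T.\qquad■$$

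**Proof of Theorem 3.** We use the argument behind the multivariate van Trees inequality (Gill and Levit (1995)). Take $\mu=0$. We may assume that $\bar R\in\mathbb S_S$ and that its entries lie in $[-1,1]$.

Write $\Sigma=R_0+\Delta$ and $b=a/\sqrt T$. Under a density $f_0$ on $\mathbb S_S$, let the free entries of $\Delta$ be independent, each with density $b^{-1}\cos^2\{\pi x/(2b)\}$ on $[-b,b]$. Take the prior
$$f\propto f_0\chi^2,\qquad\chi(\Delta)=\min\{1,(2-2\|\Delta\|/\eta)_+\}.$$
It is Lipschitz and confines $\Sigma$ to $\mathcal N$. By Lemma 4 and Markov's inequality, $\int f_0\chi^2\ge1/2$.

We have $\dim\mathbb S_S\le2mN$, and $\|\nabla\chi\|_F\le2/\eta\le2/b$ almost everywhere. It follows that
$$E\|\nabla\ln f\|_F^2=4\int\|\nabla\sqrt f\|_F^2\le CmN/b^2=o(mNT).\tag{A.7}$$

Let $s\in\mathbb S_S$ be the gradient in $\Sigma$ of the logarithm of the joint density of $\Sigma$ and the data. Put $\mathcal B=\mathcal G_{R_0}\mathcal F_{R_0}^{-1}$, so that $\|\mathcal B\|\le C$. On $\mathcal N$ the definitions give
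$$\|\psi(\Sigma)-R_0\|+\|\mathcal G_\Sigma-\mathcal G_{R_0}\|+\|\mathcal F_\Sigma-\mathcal F_{R_0}\|\le C\eta.\tag{A.8}$$

Integration by parts in $\Sigma$, followed by (A.8) and Lemma 3(i), yields
$$E\langle\bar R-\psi(\Sigma),\mathcal Bs\rangle=E\operatorname{tr}(\mathcal G_\Sigma\mathcal B^*)=\tfrac12V_*(R_0)+o(mN).$$
The score of the data has mean zero given $\Sigma$. Hence, by (A.7) and (A.8),
$$E\|\mathcal Bs\|_F^2=\tfrac T2E\operatorname{tr}(\mathcal B\mathcal F_\Sigma\mathcal B^*)+E\|\mathcal B\nabla\ln f\|_F^2=\tfrac T4V_*(R_0)+o(mNT).$$
Apply $\|A\|_F^2\ge2\langle A,B\rangle-\|B\|_F^2$ with $A=\bar R-\psi(\Sigma)$ and $B=2\mathcal Bs/T$. The Bayes risk is at least $V_*(R_0)/T-o(mN/T)$, which proves the lower bound.

For attainment, let $\Sigma\in\mathcal N$. The entries of $\psi(\Sigma)$ and $R_0$ differ by at most $3b$. Thus $\psi(\Sigma)$ has support $S$ and satisfies Assumptions 2 and 3, with $2K$ in place of $K$. Since $\|\psi(\Sigma)-R_0\|\le C\eta$, Lemma 3(i) gives $V_*(\psi(\Sigma))=V_*(R_0)+O(\eta mN)$. Now apply Theorem 1. ■

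**Proof of Theorem 4.** Take $\mu=0$, $\Sigma=R$ and $q=m/N=\exp(-\ell)$.

*Step 1: the prior.* Draw a graph $G$ on $\{1,\dots,N\}$ with maximum degree at most $m$, with probability proportional to $q^{|G|}$. Here $|G|$ is the number of edges. Given the other edges, a pair whose addition respects the degree bound is present with probability $q/(1+q)$.

Let $X$ be the number of vertices of degree below $m$. Then
$$E|G|\ge\frac q{1+q}E\binom X2,\qquad|G|\ge\frac{m(N-X)}2.$$
Use the first inequality if $P(X>N/2)\ge1/2$, and the second otherwise. In both cases $E|G|\ge cmN$.

Give the edges independent values $\pm\theta$ with equal probabilities, and call the resulting matrix $\Delta$. By Lemma 4, $P(\|\Delta\|>1/4\mid G)\to0$ uniformly in $G$. The prior is the law of $R=I_N+\Delta$ conditioned on $\|\Delta\|\le1/2$.

Let $\Delta_{-e}$ be $\Delta$ with the entries at $e$ set to zero. Call $e$ *free* if $\|\Delta_{-e}\|\le1/3$ and both its vertices have degree below $m$ in $\Delta_{-e}$. Since $\theta\to0$, the entry at a free pair takes the values $0,\theta,-\theta$ with conditional probabilities proportional to $1,q/2,q/2$, given $\Delta_{-e}$.

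Every edge of $G$ is free when $\|\Delta\|\le1/4$. Under the prior, therefore,
$$\frac q{1+q}\sum_eP(e\text{ free})=\sum_eP(e\text{ free},\,e\in G)\ge cmN.\tag{A.9}$$

*Step 2: one entry.* Fix a free pair $e=\{i,j\}$. Reveal $\Delta_{-e}$ and the sign of $\Delta_e$, using a fair coin for the sign when $\Delta_e=0$. This leaves two laws, $P_0$ and $P_1$, for $|\Delta_e|=0$ and $|\Delta_e|=\theta$, with prior odds $1:q$.

Let $\Lambda=\ln(dP_1/dP_0)$. On $\{\Lambda\le\ell\}$ we have $dP_0\ge q\,dP_1$. Also $x^2+(x-\theta)^2\ge\theta^2/2$ for all $x$. The conditional Bayes risk for this entry is thus at least
$$\frac q{1+q}\,\frac{\theta^2}2\,P_1(\Lambda\le\ell).\tag{A.10}$$

Put $\Omega=(I_N+\Delta_{-e})^{-1}$, so that $\Omega=I_N-\Delta_{-e}+\Delta_{-e}\Omega\Delta_{-e}$ and $\|\Omega\|\le3/2$. Then $\Omega_{ii}-1$, $\Omega_{jj}-1$ and $\Omega_{ij}$ are all $O(m\theta^2)$.

Multiply the observations by $\Omega^{1/2}$. Their covariance is $I_N$ under $P_0$. Under $P_1$ it has just two eigenvalues different from one, $1+y_+$ and $1+y_-$. Up to the revealed sign, $y_\pm=\theta\{\Omega_{ij}\pm(\Omega_{ii}\Omega_{jj})^{1/2}\}$. After relabelling, $y_\pm=\pm\theta\{1+O(m\theta^2)\}$.

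Under $P_1$, with two independent chi-squared variables,
$$\Lambda=\frac T2\sum_\pm\{y_\pm-\ln(1+y_\pm)\}+\frac12\sum_\pm y_\pm(\chi^2_{T,\pm}-T).$$
Since $Tm\theta^4=O(m\ell^2/T)\to0$, its mean is $T\theta^2/2+o(1)$ and its variance is $T\theta^2+o(1)$. Moreover,
$$\frac{T\theta^2/2-\ell}{\sqrt T\theta}\le\sqrt T\theta-\sqrt{2\ell}=\sqrt{\beta\ln\ell}.$$
The variable $\Lambda$ is a sum of $T$ independent, identically distributed terms with bounded standardised third moments. The Berry–Esseen theorem and $T^{-1/2}=o(1/\ell)$ give
$$P_1(\Lambda\le\ell)\ge\bar\Phi\big(\sqrt{\beta\ln\ell}+o(1)\big)-CT^{-1/2}=\ell^{-\beta/2-o(1)},$$
uniformly over the revealed information. Sum (A.10) over the pairs, and use (A.9) and $\theta^2\ge2\ell/T$. ■
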